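# Latency Bounds of Every Order for MDS-Coded Computing with Exponential Delays over Packet Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Han, Sohn and Moon bounded the expected run-time of matrix-vector multiplication with an $(n,k)$ maximum distance separable (MDS) code over packet erasure channels. Their model has independent exponential computation and transmission times and unlimited retransmissions. Even with one inner product per worker, their bounds stay a constant factor apart at a fixed code rate. For the same model and every integer $q\ge1$, we prove lower and upper bounds with relative gap $O(k^{-q})$, provided that the code rate is bounded away from one. A suitable growing $q$ makes the gap exponentially small in $k$. The constants are explicit and do not depend on the matrix size, the computation and transmission rates, or the erasure probability. Evaluating the bounds requires one quantile of the delay of a single worker. We also give exact expressions for the expected run-time, including the case of several inner products per worker, which was left open.

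**Index Terms**—Distributed computing, packet erasure channels, order statistics

## I. Introduction

A computation that is spread over many machines can be held up by a few slow ones. Lee et al. [1] showed that an MDS code removes the need to wait for these stragglers in matrix multiplication. Later latency analyses cover wireless networks [2], hierarchical systems [3] and general linear codes [4].

Han, Sohn and Moon [5] added unreliable links, on which a lost packet has to be sent again. For one inner product per worker, they expressed the expected run-time as the mean hitting time of a Markov chain and bounded it by harmonic numbers [5, Theorems 1 and 2]. They extended the bounds to larger workloads [5, Theorem 3] and selected the code by minimizing the upper bound. A later paper [6] also reports closed-form bounds for wireless systems. Our comparisons refer to the statements in [5].

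### A. Motivation

The bounds of [5] sort the computation times and the communication times separately, which discards their independence. The resulting loss does not vanish as the system grows.

The theory of order statistics offers two remedies. The first is van Zwet's use of Jensen's inequality [7], developed further by Arab, Lando and Oliveira [8]. At a fixed code rate and fixed delay parameters, it leaves a gap of order $1/n$. The second is the Taylor expansion of David and Johnson [9], [10]. It has higher asymptotic accuracy for a fixed smooth distribution, but it is an approximation whose error depends on that distribution.

In code design, the delay distribution changes with $k$, the matrix size and the channel. We therefore want inequalities that hold at finite $n$ and whose accuracy is the same for all delay parameters.

### B. Contribution

We work in the model of [5] with unlimited retransmissions, where the matrix has $m$ rows and $k$ divides $m$.

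For $k=m$, we replace the Markov chain by an explicit series (Theorem 1) and give bounds of every order $q$ (Theorem 2). Our main result, Theorem 3, gives such bounds for general $k$. When $k/n$ is bounded away from one, their relative gap is $O(k^{-q})$, and it is $e^{-\Omega(k)}$ for a suitable $q$. Both estimates are uniform in $m$ and in all delay parameters. Theorem 4 supplies, by a standard calculation, the exact expression left open in [5].

The expansion that we use is of David–Johnson type. The new part is the uniform control of its remainder. We show that the inverse cumulative hazard of a worker's delay either has derivatives of alternating sign or extends analytically to one fixed region of the complex plane. Related techniques appear in work on inverses of gamma functions [11], on maps onto comb domains [12] and on complex representations of quantiles [13].

### C. Organization and Notations

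Section II describes the model. Section III treats $k=m$, Section IV treats general $k$, and Section V concludes. The longer proofs are in the appendices.

We write $[n]=\{1,\dots,n\}$, $H_n=\sum_{i=1}^n1/i$ and $H_0=0$. The imaginary unit is $\mathrm i$. A function $u$ on $(0,\infty)$ is completely monotone if $(-1)^ju^{(j)}\ge0$ for all $j\ge0$.

## II. Problem Statement

A master multiplies a matrix with $m$ rows by a vector, using $n$ workers and an $(n,k)$ MDS code of rate $R=k/n$. Here $1\le k\le n$, and each worker computes an integer number $r=m/k$ of inner products.

The computation time $X_i$ of worker $i$ is exponential with rate $\mu_1/r$. The worker then sends its $r$ packets in turn. Each attempt takes an exponential time with rate $\mu_2$ and is erased with probability $\epsilon<1$. Erased packets are repeated until they arrive. All times and erasures are independent. Put
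$$a=\mu_1/r,\qquad b=(1-\epsilon)\mu_2 .$$

By [5, Lemma 1], the delivery time of one packet is exponential with rate $b$. The communication time $S_i$ is therefore Erlang with shape $r$ and rate $b$. The overall run-time is
$$T=k^{\text{th}}\min_{i\in[n]}(X_i+S_i).$$

Let $F$, $\bar F=1-F$ and $f$ be the distribution function, survival function and density of $X_i+S_i$. Define
$$G(z)=e^{-z}\sum_{l=0}^{r-1}\frac{z^l}{l!},\qquad g(z)=-G'(z)=\frac{z^{r-1}e^{-z}}{(r-1)!}.$$
Since $f(t)=a\Pr[S_i\le t<S_i+X_i]$, we have
$$\bar F(t)=G(bt)+f(t)/a. \tag{1}$$
For $a\ne b$, convolution gives
$$f(t)=aKe^{-at}\bigl(1-G((b-a)t)\bigr),\qquad K=\Bigl(\frac b{b-a}\Bigr)^r. \tag{2}$$

## III. Latency Analysis for $k=m$

We begin with facts that hold for every $k$. Define $Q$ on $[0,\infty)$ by
$$\bar F(Q(s))=e^{-s}.$$
The density $f$ is a convolution of log-concave densities, so $F$ and $\bar F$ are log-concave. Hence $Q$ is increasing and concave, with $Q(0)=0$. Its derivatives are elementary functions of $Q$ itself:
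$$Q^{(j)}=M_j\circ Q,\qquad M_1=\bar F/f,\qquad M_{j+1}=M_1M_j'. \tag{3}$$

The run-time has the distribution of $Q(W)$, where $W$ is the $k^{\text{th}}$ smallest of $n$ independent unit exponentials. Put $N=n-k+1$. By Rényi's representation, $W$ is a sum of independent exponentials with rates $N,\dots,n$. Its mean is
$$\nu=H_n-H_{n-k}.$$
Its cumulants are $(l-1)!\,V_l$, where $V_l=\sum_{i=N}^ni^{-l}$. The central moments $c_j=\mathbb E[(W-\nu)^j]$ thus satisfy $c_0=1$, $c_1=0$ and
$$c_j=\sum_{l=2}^j\frac{(j-1)!}{(j-l)!}V_l\,c_{j-l},\qquad j\ge2. \tag{4}$$
For example, $c_2=V_2$, $c_3=2V_3$ and $c_4=3V_2^2+6V_4$. For $q\ge1$, define
$$A_q=\sum_{j=0}^{2q-1}\frac{c_j}{j!}Q^{(j)}(\nu).$$
By (3) and (4), $A_q$ is explicit once the scalar equation $\bar F(t)=e^{-\nu}$ has been solved.

### A. Exact Overall Run-Time

**Theorem 1.** Assume $k=m$ and $a\ne b$. Let $\alpha=\min(a,b)$, $\rho=\alpha/\max(a,b)$ and $\theta=1/\rho-1$. Then
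$$\mathbb E[T]=\frac1\alpha\Biggl[H_n-H_{n-k}+\sum_{j=1}^\infty w_j\Bigl(1-\prod_{i=N}^n\frac i{i+j\theta}\Bigr)\Biggr],$$
where
$$w_j=\frac1j\binom{j/\rho-1}{j-1}\rho^j(1-\rho)^{j\theta}>0,\qquad \sum_{j\ge1}w_j=-\log(1-\rho).$$

*Proof:* See Appendix A. ∎

The harmonic term is the run-time of the slower stage alone. The series is the exact cost of adding the faster stage. The case $a=b$ is included in Theorem 4.

### B. Lower and Upper Bounds

The bounds rest on the following sign pattern, which also holds for part of the range $k<m$.

**Lemma 1.** If $k=m$ or $a\ge b$, then $Q'$ is completely monotone.

*Proof:* See Appendix B. ∎

**Theorem 2.** Assume $k=m$ or $a\ge b$. For every $q\ge1$,
$$A_q-B_q\frac{c_{2q}}{\nu^{2q}}\ \le\ \mathbb E[T]\ \le\ A_q, \tag{5}$$
where $B_q=\sum_{j=0}^{2q-1}(-\nu)^jQ^{(j)}(\nu)/j!$ satisfies $0\le B_q\le Q(\nu)$.

*Proof:* See Appendix B. ∎

To measure the gap, we use two quantities that depend only on $n$ and $k$:
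$$\kappa=N\nu,\qquad D=2+\nu/\pi .$$

**Lemma 2.** For every $k$ and every $q\ge1$:

1. $\kappa\ge\max\{k(1-R),H_k\}$.
2. $V_2/\nu^2\le1/\kappa$ and $DV_2/\nu^2\le3/\kappa$.
3. $c_{2q}\le(2q)!\,V_2^q$. If $q\le\kappa/4$, then also $c_{2q}/\nu^{2q}\le2(eq/\kappa)^q$.
4. $\mathbb E[T]\ge Q(\nu)/2$.

*Proof:* See Appendix C. ∎

*Remark 1:* The width of (5), divided by $\mathbb E[T]$, is thus at most $2(2q)!\,\kappa^{-q}$. If $q=\lfloor\kappa/e^2\rfloor\ge1$, it is at most $4e^{-q}$.

### C. Comparison with Earlier Bounds

Fix $a$ and $b$, let $k=m$, and let $n\to\infty$ with $k/n\to R\in(0,1)$. By Theorem 2, $\mathbb E[T]\to F^{-1}(R)$.

The lower bound of [5, Theorem 2] tends to $-\log(1-R)/\min(a,b)$. This is the $R$-quantile of the slower stage, so it is strictly below $F^{-1}(R)$. The upper bound tends to a sum $t_1+t_2$ with $e^{-at_1}+e^{-bt_2}=1-R$. This is strictly above $F^{-1}(R)$, because
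$$\bar F(t_1+t_2)\le\Pr[X_i>t_1\text{ or }S_i>t_2]<1-R .$$
Hence neither bound is asymptotically exact.

The Jensen method of [7], [8], applied to the log-concave functions $F$ and $\bar F$, gives
$$F^{-1}\bigl(e^{-(H_n-H_{k-1})}\bigr)\le\mathbb E[T]\le F^{-1}(1-e^{-\nu}). \tag{6}$$
The two levels differ by $1/(2n)+O(n^{-2})$, so the gap is $\Theta(1/n)$. The upper bound in (6) is $A_1$. The gap in (5) is $O(n^{-q})$, which is of smaller order for every $q\ge2$.

As an example, take $n=1000$, $k=m=500$, $\mu_1=1$, $\mu_2=2.5$ and $\epsilon=0.2$. Then $Q(s)=-\log(1-\sqrt{1-e^{-s}})$. The bounds below are rounded outward.

| Method | Lower bound | Upper bound |
|---|---|---|
| [5, Theorem 2] | 0.693 | 1.993 |
| Jensen bounds (6) | 1.2261 | 1.2274 |
| Theorem 2, $q=2$ | 1.227164 | 1.227168 |

## IV. Latency for General $k$

The remaining case is $r\ge2$ and $a<b$. It occurs whenever the workload per worker is large enough, since $a=\mu_1/r$. The next theorem covers this case as well.

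**Theorem 3.** For all $n$, all $k\le n$ dividing $m$, all $\mu_1,\mu_2>0$, all $\epsilon\in[0,1)$ and every $q\ge1$, we have $\mathcal L_q\le\mathbb E[T]\le\mathcal U_q$, where
$$\mathcal L_q=A_q-E_q\,Q(\nu),\qquad \mathcal U_q=A_q+E_q\,Q(\nu),$$
$$E_q=4q^2D^{q-1/2}\,\frac{c_{2q}}{\nu^{2q}}.$$

*Proof:* See Appendix D. ∎

The factor $E_q$ depends only on $n$, $k$ and $q$. Log-concavity alone cannot give such a bound for $q=2$. Indeed, $Q'''$ involves $(\log f)''$, which is arbitrarily large in modulus near a smoothed corner of a log-concave density.

**Corollary 1.** The relative gap $\gamma_q=(\mathcal U_q-\mathcal L_q)/\mathbb E[T]$ satisfies
$$\gamma_q\le16q^2(2q)!\,(3/\kappa)^q.$$
If $q=\lfloor\kappa/(e^2D)\rfloor\ge1$, then $\gamma_q\le32q^2e^{-q}$.

In particular, let $R\le R_0<1$. Then $\gamma_q=O(k^{-q})$ for fixed $q$, with a constant depending only on $q$ and $R_0$. The second choice of $q$ gives $\gamma_q=e^{-\Omega(k)}$, with constants depending only on $R_0$.

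*Proof:* Part 4 of Lemma 2 gives $\gamma_q\le16q^2D^qc_{2q}/\nu^{2q}$. Parts 2 and 3 give the two estimates. If $R\le R_0$, then $\kappa\ge k(1-R_0)$ and $\nu\le-\log(1-R_0)$, so $D$ is bounded. ∎

*Remark 2:* Since $\kappa\ge H_k$, the gap tends to zero for fixed $q$ as $k\to\infty$ without any restriction on the rate. The constants in Theorem 3 are conservative. For small $n$, the bounds of [5] or (6) can be tighter, and the intervals should then be intersected.

The corollary gives a guarantee for code design. Fix $n$, $m$ and $\delta>0$, and consider the divisors $k$ of $m$ with $\delta\le k/n\le1-\delta$. Let $\hat k$ minimize $\mathcal U_q$ among them, and let $k^*$ minimize $\mathbb E[T]$. Then
$$\mathbb E[T(\hat k)]\le\mathcal U_q(\hat k)\le\mathcal U_q(k^*)\le\bigl(1+O(n^{-q})\bigr)\mathbb E[T(k^*)],$$
with a constant depending only on $q$ and $\delta$. The corresponding rule in [5] was supported by simulation.

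We finally give an exact expression. For $a\ne b$, take $K$ from (2) and put
$$p(t)=\sum_{l=0}^{r-1}\bigl(b^l-K(b-a)^l\bigr)\frac{t^l}{l!}.$$
For $a=b$, put $K=0$ and $p(t)=\sum_{l=0}^r(bt)^l/l!$. Let $p_{i,j}$ be the coefficient of $t^j$ in $p(t)^i$.

**Theorem 4.** Under the assumptions of Theorem 3, with $0^0=1$,
$$\mathbb E[T]=\sum_{l=N}^n(-1)^{l-N}\binom{l-1}{N-1}\binom nl\sum_{i=0}^l\binom liK^{l-i}\sum_{j=0}^{ri}\frac{j!\,p_{i,j}}{((l-i)a+ib)^{j+1}}.$$

*Proof:* We have $\bar F(t)=Ke^{-at}+e^{-bt}p(t)$. This follows from (1) and (2) if $a\ne b$, and from the Erlang distribution if $a=b$. The event $T>t$ means that at least $N$ workers are unfinished at time $t$. Inclusion–exclusion gives
$$\Pr[T>t]=\sum_{l=N}^n(-1)^{l-N}\binom{l-1}{N-1}\binom nl\bar F(t)^l .$$
Expand $\bar F(t)^l$ and integrate over $t\ge0$. ∎

This sum alternates, and its length grows with $n$ and $r$. By contrast, $A_q$ has at most $2q$ terms.

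## V. Concluding Remarks

For exponential delays, unlimited retransmissions and code rates bounded away from one, we determined the expected run-time to an exponentially small relative error. The accuracy is uniform in the workload and the channel. The proof uses the exponential and Erlang structure of the two stages. Whether similar uniform bounds hold for multi-hop links with different rates, or for run-time quantiles with limited retransmissions, is not addressed here.

## Appendix A: Proof of Theorem 1

For $r=1$,
$$\bar F(t)=e^{-\alpha t}\,\frac{1-\rho e^{-\theta\alpha t}}{1-\rho}.$$
Put $y=\rho e^{-\theta\alpha Q(s)}\in(0,\rho]$. The equation $\bar F(Q(s))=e^{-s}$ gives
$$\alpha Q(s)=s+\log\frac{1-y}{1-\rho},\qquad y(1-y)^\theta=x:=\rho(1-\rho)^\theta e^{-\theta s}.$$
For small $x$, Lagrange inversion yields
$$-\log(1-y)=\sum_{j\ge1}\frac1j\binom{j\theta+j-1}{j-1}x^j=\sum_{j\ge1}w_je^{-j\theta s}.$$

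The map $y\mapsto y(1-y)^\theta$ has positive derivative on $[0,\rho)$, so its inverse is analytic on $[0,\rho(1-\rho)^\theta)$. The coefficients of the series are positive. By Pringsheim's theorem, the expansion holds on that whole interval. Monotone convergence as $s\downarrow0$ gives $\sum_jw_j=-\log(1-\rho)$. Therefore
$$\alpha Q(s)=s+\sum_{j\ge1}w_j(1-e^{-j\theta s}).$$
Set $s=W$ and use $\mathbb E[e^{-uW}]=\prod_{i=N}^ni/(i+u)$. ∎

## Appendix B: Proofs of Lemma 1 and Theorem 2

### A. Lemma 1

For $r=1$, the delay distribution is symmetric in $a$ and $b$. We may therefore assume $a\ge b$. Convolution gives
$$f(t)=\frac{ab^rt^{r-1}e^{-bt}}{(r-1)!}J(t),\qquad J(t)=t\int_0^1(1-u)^{r-1}e^{-(a-b)tu}\,du.$$
If $r=1$, then $J'(t)=e^{-(a-b)t}$. If $r\ge2$, integration by parts gives
$$J'(t)=(r-1)\int_0^1u(1-u)^{r-2}e^{-(a-b)tu}\,du.$$
So $J>0$ and $J'$ is completely monotone. By repeated use of the chain rule, $1/J$ is completely monotone.

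Sums and products preserve complete monotonicity. By (1), so is
$$M_1(t)=\frac1a+\frac{(r-1)!}{ab^rJ(t)}\sum_{l=0}^{r-1}\frac{b^l}{l!}\,t^{l-r+1}.$$
Induction in (3) shows that every $(-1)^{j-1}M_j$ is completely monotone. In particular, $(-1)^{j-1}Q^{(j)}\ge0$. ∎

### B. Theorem 2

We use the classical device of bounding a function by interpolating polynomials. Let $P$ be the Taylor polynomial of $Q$ at $\nu$ of degree $2q-1$. Then $\mathbb E[P(W)]=A_q$ and $P(0)=B_q$. For $s>0$, we have $P(s)-Q(s)=(s-\nu)^{2q}I(s)$, where
$$I(s)=-\int_0^1\frac{(1-u)^{2q-1}}{(2q-1)!}\,Q^{(2q)}(\nu+u(s-\nu))\,du.$$
By Lemma 1, $I$ is nonnegative and nonincreasing. Since $Q(0)=0$, its limit at zero is $B_q/\nu^{2q}$. Hence $B_q\ge0$ and
$$0\le P(s)-Q(s)\le B_q(s-\nu)^{2q}/\nu^{2q}.$$
Taking expectations at $s=W$ proves (5). All terms of $B_q$ with $j\ge1$ are nonpositive, so $B_q\le Q(\nu)$. ∎

## Appendix C: Proof of Lemma 2

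1) We have $\kappa=\sum_{i=0}^{k-1}N/(N+i)$. The term with index $i$ is at least $N/n\ge1-R$, and it is at least $1/(1+i)$.

2) We have $V_2\le\nu/N$ and $V_2\le2/N$. Hence $V_2/\nu^2\le1/\kappa$ and $DV_2/\nu^2\le(2+2/\pi)/\kappa$.

3) Since $V_l\le V_2^{l/2}$ for $l\ge2$, induction in (4) gives $0\le c_j\le j!\,V_2^{j/2}$. Also $V_l/\nu^l\le\kappa^{1-l}$. For $0<u\le\kappa/2$, it follows that
$$\frac{u^{2q}}{(2q)!}\frac{c_{2q}}{\nu^{2q}}\le\mathbb E\bigl[e^{u(W-\nu)/\nu}\bigr]=\exp\Bigl(\sum_{l\ge2}\frac{u^lV_l}{l\,\nu^l}\Bigr)\le e^{u^2/\kappa}.$$
Take $u=\sqrt{q\kappa}$ and use $(2q)!\le2q^{2q}$.

4) Since $Q$ is increasing and concave, $Q(W)\ge Q(\nu)\min(W/\nu,1)$. The minimum has mean
$$1-\frac{\mathbb E|W-\nu|}{2\nu}\ge1-\frac{\sqrt{V_2}}{2\nu}\ge\frac12.\qquad∎$$

## Appendix D: Proof of Theorem 3

If $r=1$ or $a\ge b$, Theorem 2 gives a stronger statement. Assume from now on that $r\ge2$ and $a<b$. We rescale time so that $b-a=1$. Then $K=b^r$, and (1) and (2) define the entire functions
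$$\bar F(z)=G(bz)+\frac{f(z)}a,\qquad f(z)=aKe^{-az}(1-G(z)). \tag{7}$$

**Proposition 1.** The function $Q$ extends holomorphically to
$$\Pi=\Bigl\{s:\ \operatorname{Re}s>|\operatorname{Im}s|+\frac{(\operatorname{Im}s)^2}{4\pi}\Bigr\},$$
and $\operatorname{Im}Q(s)$ has the same sign as $\operatorname{Im}s$ there.

Subsection A deduces the theorem from the proposition. Subsections B–E prove the proposition by finding all obstructions to continuing $Q$ leftward from $+\infty$.

### A. From Proposition 1 to the Bounds

For $x>0$, let $d(x)=x/\sqrt{2+x/\pi}$. The positive root of $\sqrt2\,d+d^2/(4\pi)=x$ is $2x/(\sqrt2+\sqrt{2+x/\pi})$, which is at least $d(x)$. Hence the open disc with center $x$ and radius $d(x)$ lies in $\Pi$.

We use Rogosinski's theorem [14]. If $\zeta+\sum_{j\ge2}u_j\zeta^j$ is holomorphic in the unit disc and its imaginary part has the sign of $\operatorname{Im}\zeta$, then $|u_j|\le j$. Applied to $(Q(x+d(x)\zeta)-Q(x))/(d(x)Q'(x))$, it gives
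$$|Q^{(2q)}(x)|\le2q\,(2q)!\,Q'(x)\,d(x)^{1-2q}. \tag{8}$$

Let $s>0$ and let $x$ lie between $s$ and $\nu$. Then
$$|s-x|/d(x)\le\sqrt D\,|s-\nu|/\nu. \tag{9}$$
For $s\ge\nu$, this holds because $d$ is increasing. For $s<\nu$, it follows from $1-s/x\le1-s/\nu$ and $2+x/\pi\le D$.

Let $P$ be the Taylor polynomial of $Q$ at $\nu$ of degree $2q-1$. Inserting (8) and (9) in the integral form of the remainder gives
$$|Q(s)-P(s)|\le4q^2\Bigl(\frac{\sqrt D\,|s-\nu|}\nu\Bigr)^{2q-1}|Q(s)-Q(\nu)|.$$
Since $Q$ is increasing and concave with $Q(0)=0$, the last factor is at most $Q(\nu)|s-\nu|/\nu$. Taking expectations at $s=W$ yields $|\mathbb E[T]-A_q|\le E_qQ(\nu)$.

### B. Continuation along Horizontal Lines

Let $(\Phi,\lambda)$ be either $(G,1)$ or $(\bar F,a)$. For large $x_0$, neither function vanishes on the convex set
$$\Omega=\{z:\ |\arg z|<\pi/4,\ \operatorname{Re}z>x_0\}.$$
Let $\Lambda_\Phi$ be the branch of $-\log\Phi$ on $\Omega$ that is real on the real axis. As $z\to\infty$ in $\Omega$, we have $\Lambda_\Phi'\to\lambda$ and
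$$\Lambda_G(z)=z-(r-1)\log z+\log (r-1)!+o(1),\qquad\Lambda_{\bar F}(z)=az-\log K+o(1).$$

Enlarge $x_0$ so that $\operatorname{Re}\Lambda_\Phi'>0$ on $\Omega$. Then $\Lambda_\Phi$ is injective there. By Rouché's theorem, its inverse $z(s)$ is defined for all large $s$ with $|\arg s|<\pi/8$, and $z(s)=s/\lambda+o(|s|)$. As $s$ moves to the right along a horizontal line,
$$\operatorname{Re}z(s)\to+\infty,\qquad\operatorname{Im}z(s)\to\operatorname{Im}s/\lambda. \tag{10}$$

Continue $z(s)$ leftward along each horizontal line, as far as possible, by solving
$$\frac{dz}{ds}=-\frac{\Phi(z)}{\Phi'(z)} \tag{11}$$
in the set $\{\Phi'\ne0\}$. This preserves $\Phi(z(s))=e^{-s}$. By holomorphic dependence on initial values, the points reached form an open set on which $z(s)$ is holomorphic.

If the continuation stops at a finite point $s^*$, we call $s^*$ a *tip*. We say that it *lands* at $\zeta$ if $z(s^*+t)\to\zeta$ as $t\downarrow0$. On the real line, $0$ is a tip and lands at $0$.

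**Lemma 3.** Every tip lands at a zero of $\Phi'$, and distinct tips land at distinct points. Moreover, $\operatorname{Im}z(s)$ has the sign of $\operatorname{Im}s$ wherever $z(s)$ is defined.

*Proof:* We first show that $\Phi/\Phi'$ is bounded for large $|z|$ as long as $\Phi(z)$ stays in a compact subset of $\mathbb C\setminus\{0\}$. For $\Phi=G$, this holds because $G/g$ is a polynomial in $1/z$ with constant term $1$.

For $\Phi=\bar F$, a failure would give a sequence $z\to\infty$ with $\bar F(z)\to c\ne0$ and $f(z)\to0$. By (7), $G(bz)\to c$. Since $r\ge2$, this forces $\operatorname{Re}z\to+\infty$. Also $Ke^{-az}G(z)/G(bz)\to b$. Thus (7) gives $f(z)/a\to-bc\ne0$, a contradiction.

It follows that $z(s^*+t)$ is bounded as $t\downarrow0$ at a tip $s^*$. Its cluster set is connected and lies in the discrete set $\Phi^{-1}(e^{-s^*})$, so it is a single point $\zeta$. We have $\Phi'(\zeta)=0$, since otherwise the solution would continue.

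Suppose that two distinct tips $s'$ and $s''$ land at $\zeta$. On both curves $z(s'+t)$ and $z(s''+t)$, $t>0$, the value of $\Phi$ is $\Phi(\zeta)e^{-t}\neq0$. The curves are therefore simple, and they can meet only at a common value of $t$. They would then coincide for all larger $t$, by uniqueness in (11). This is impossible, because $\Lambda_\Phi$ takes different values on them for large $t$.

The two curves, together with $\zeta$ and $\infty$, thus form a Jordan curve. By (10), it bounds a domain contained in a horizontal half-strip opening to the right. The harmonic function $\operatorname{Im}(\Phi/\Phi(\zeta))$ vanishes on the boundary of this domain and tends to zero at infinity in it. By the maximum principle it vanishes identically, which is impossible because $\Phi$ is not constant.

Finally, along a horizontal line, a solution of (11) that meets the real axis stays on it. The sign statement now follows from (10). ∎

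### C. The Communication Time Alone

Write $\varphi(\sigma)$ for the continuation obtained from $\Phi=G$. The only zero of $G'$ is $0$, so $0$ is the only tip by Lemma 3. Thus $\varphi$ is holomorphic and nonzero on $\mathbb C\setminus(-\infty,0]$, and it maps the upper half-plane $\mathbb H$ into itself. Put $\psi=\varphi/\varphi'$.

**Lemma 4.** For $\sigma\in\mathbb H$,
$$\operatorname{Im}\psi>0,\qquad\operatorname{Im}\varphi'<0,\qquad\operatorname{Im}\psi'<0,\qquad\frac1{|\varphi'|}\le1+\frac{r-1}{\operatorname{Im}\sigma}, \tag{12}$$
and
$$\arg\psi(\sigma)\ge\tfrac12\arg\sigma. \tag{13}$$

*Proof:* For $z>0$, we have
$$\int_z^\infty u\,g(u)\,du=rG(z)+zg(z),\qquad (r-1)\int_z^\infty \frac{g(u)}u\,du=G(z)-g(z).$$
Substitute $z=\varphi(\sigma)$ and $u=\varphi(\sigma+x)$. This gives
$$\psi(\sigma)=\int_0^\infty e^{-x}\varphi(\sigma+x)\,dx-r,\qquad\frac1{\varphi'(\sigma)}=1-(r-1)\int_0^\infty\frac{e^{-x}\,dx}{\varphi(\sigma+x)}. \tag{14}$$
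Both identities extend to $\mathbb C\setminus(-\infty,0]$, because $\varphi(\sigma+x)\sim x$ locally uniformly in $\sigma$ as $x\to\infty$.

The identities give $\operatorname{Im}\psi>0$ and $\operatorname{Im}\varphi'<0$ on $\mathbb H$. Differentiating the first gives $\operatorname{Im}\psi'<0$. Since $\operatorname{Im}\varphi$ decreases along horizontal lines, (10) gives $\operatorname{Im}\varphi(\sigma)\ge\operatorname{Im}\sigma$. The last bound in (12) then follows from (14).

To prove (13), note that $\psi=\varphi^re^{\sigma-\varphi}/(r-1)!$. Taking the logarithms that are real on $(0,\infty)$, we obtain
$$\arg\psi=\operatorname{Im}\sigma+r\arg\varphi-\operatorname{Im}\varphi,\qquad\psi'=r+\psi-\varphi .$$

Consider a line $\operatorname{Im}\sigma=y$ with $0<y<\pi/2$, and a point on it where $\operatorname{Re}\psi=0$. There $\arg\psi=\pi/2$, so $\operatorname{Im}\varphi<r\arg\varphi$. This implies $\operatorname{Re}\varphi<r$. Indeed, the claim is clear if $\arg\varphi\ge\pi/2$, and otherwise it follows from $\beta\cot\beta<1$ on $(0,\pi/2)$. Hence $\operatorname{Re}\psi'>0$ at every such point. Consequently, if $\operatorname{Re}\psi$ is negative at a point of the line, it is negative at all points to the left.

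Near zero, $-\log G(z)=z^r(1+O(z))/r!$. So $\varphi$ is a convergent power series in $\sigma^{1/r}$ with zero constant term and nonzero linear term. Therefore $\psi(\sigma)=r\sigma(1+o(1))$ as $\sigma\to0$, and $\operatorname{Re}\psi(-y+\mathrm iy)<0$ for small $y>0$. By the previous paragraph, for each $x>0$ we have $\arg\psi(-x+\mathrm iy)>\pi/2$ for all small $y$.

The bounded harmonic function $\arg\psi-\frac12\arg\sigma$ thus has nonnegative boundary values almost everywhere on the negative axis. It vanishes on the positive axis. The Poisson formula gives (13). ∎

**Lemma 5.** The zeros of $f$ are $0$ and the points $z_j=\varphi(2\pi\mathrm ij)$, $j\in\mathbb Z\setminus\{0\}$.

*Proof:* By (7), the zeros of $f$ are the solutions of $G=1$, and the listed points are solutions. Conversely, let $G(\zeta)=1$ with $\zeta\ne0$. Solve $dz/dt=G(z)/g(z)$ with $z(0)=\zeta$. Then $G(z(t))=e^{-t}$, so the solution stays away from $0$ and exists for all $t\ge0$. As $t\to\infty$, its cluster set on the Riemann sphere is connected. Hence it tends either to $\infty$ or to one of the finitely many zeros of $G$.

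Suppose that $z(t)\to\infty$. Then $dz/dt\to1$, so $z(t)\in\Omega$ for large $t$. There $\Lambda_G(z(t))=t+2\pi\mathrm ij$ for a fixed integer $j$. By uniqueness, $z(t)=\varphi(t+2\pi\mathrm ij)$ for all $t>0$. Since $\zeta\ne0$, we get $j\ne0$ and $\zeta=z_j$.

Suppose instead that $z(t)$ tends to a zero of $G$. This zero is simple. Let $v$ be the local inverse of $G$ there. For large $\operatorname{Re}\sigma$, the function $v(e^{-\sigma})$ solves (11) and has period $2\pi\mathrm i$. Continue it leftward. As in Lemma 3, it can stop only by landing at $0$, which requires $\sigma\in2\pi\mathrm i\mathbb Z$. At those points, however, its value is $\zeta\ne0$. Thus $v$ extends to an entire function with $G(v(w))=w$. An injective entire function is affine, so $G$ would be affine, a contradiction. ∎

### D. Adding the Computation Time

For $\sigma\notin(-\infty,0]$, let $\sigma_t$ solve
$$\frac{d\sigma_t}{dt}=\psi(\sigma_t),\qquad\sigma_0=\sigma. \tag{15}$$
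Then $\varphi(\sigma_t)=e^t\varphi(\sigma)$. For $\sigma\in\mathbb H$, the imaginary part of $\sigma_t$ increases, and (12) bounds the speed by $e^t|\varphi(\sigma)|(1+(r-1)/\operatorname{Im}\sigma)$. The solution therefore exists for all $t\ge0$. The same holds in the lower half-plane by symmetry, and for $\sigma>0$, where $\sigma_t=-\log G(e^t\varphi(\sigma))$.

Define the holomorphic functions
$$\omega(\sigma)=\sigma_{\log b},\qquad\Delta(\sigma)=\omega(\sigma)-\sigma .$$
From $\varphi(\omega)=b\varphi(\sigma)$ we get
$$\omega'=\frac{b\varphi'(\sigma)}{\varphi'(\omega)}=\frac{\psi(\omega)}{\psi(\sigma)}.$$
For $\sigma\in\mathbb H$, the angle $\arg\psi(\sigma_t)$ lies in $(0,\pi)$ and has derivative $\operatorname{Im}\psi'(\sigma_t)<0$. Hence $\operatorname{Im}\omega'<0$ on $\mathbb H$.

We use the representation of Stieltjes functions [15, Ch. 7]. Suppose that $\chi$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, nonnegative on $(0,\infty)$, and has $\operatorname{Im}\chi\le0$ on $\mathbb H$. Then
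$$\chi(\sigma)=\chi(+\infty)+\int_{[0,\infty)}\frac{\eta(dx)}{\sigma+x}$$
for a nonnegative measure $\eta$ with $\int\eta(dx)/(1+x)<\infty$.

This applies to $\varphi'$ and $\omega'$, whose limits at $+\infty$ are $1$ and $b$. Since $\Delta'=\omega'-1$ and $b-1=a$, the following hold for $\operatorname{Re}\sigma\ge0$, $\sigma\ne0$:

- (P1) If $\sigma\in\mathbb H$, the arguments of $\varphi'$, $\omega'$ and $\Delta'$ lie in $(-\pi/2,0)$.
- (P2) $\operatorname{Re}\Delta'\ge a$, and $\Delta'\to a$ as $|\sigma|\to\infty$.
- (P3) $\operatorname{Re}\Delta'(\mathrm iy)$ is nonincreasing in $y>0$.

Let $z=\varphi(\sigma)$, so that $G(z)=e^{-\sigma}$ and $G(bz)=e^{-\omega}$. Differentiate both identities and use $bg(bz)=Ke^{-az}g(z)$. This gives $Ke^{-az}=\omega'e^{-\Delta}$. By (7),
$$\bar F(\varphi(\sigma))=e^{-\ell(\sigma)},\qquad\ell(\sigma)=\Delta(\sigma)-\operatorname{Log}\bigl(1+\Delta'(\sigma)(1-e^{-\sigma})\bigr). \tag{16}$$
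The principal logarithm is holomorphic near every $\sigma\ne0$ with $\operatorname{Re}\sigma\ge0$. Indeed, $\operatorname{Re}\Delta'>0$ and $\operatorname{Re}(1-e^{-\sigma})\ge0$ there, so their product is not a negative real number.

By (P2), $\ell(\sigma)=a\sigma+o(|\sigma|)$ at infinity in this half-plane. From $\ell'=\varphi'f(\varphi)/\bar F(\varphi)$ we also get
$$\ell'=\frac{a\varphi'\omega'(e^\sigma-1)}{1+\omega'(e^\sigma-1)}. \tag{17}$$

**Lemma 6.** For $j\ge1$, the point $s_j=\Delta(2\pi\mathrm ij)$ is a tip for $\Phi=\bar F$, and it lands at $z_j$.

*Proof:* Consider the quadrant
$$C_j=\{\sigma:\ \operatorname{Re}\sigma>0,\ \operatorname{Im}\sigma>2\pi j\}.$$
At its corner, $\ell=s_j$. We show that the level $\operatorname{Im}\ell=\operatorname{Im}s_j$ is not attained elsewhere on its boundary.

On the lower edge, $e^\sigma-1>0$, and (17) gives
$$\frac a{\ell'}=\frac1{\varphi'}+\frac1{\varphi'\omega'(e^\sigma-1)}.$$
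Both terms have positive imaginary part by (P1). Hence $\operatorname{Im}\ell'<0$, and so $\operatorname{Im}\ell<\operatorname{Im}s_j$ on this edge.

On the left edge, write $\sigma=\mathrm i(2\pi j+\delta)$ with $\delta>0$, and $\Delta'(\sigma)=u_1-\mathrm iu_2$ with $u_1,u_2>0$. By (P3),
$$\operatorname{Im}\Delta(\sigma)\ge\operatorname{Im}s_j+u_1\delta .$$
Put $w=\Delta'(\sigma)(1-e^{-\mathrm i\delta})$. Either $w=0$ or $\arg w\in(-\pi,\pi/2)$. If $w=0$ or $\arg w\le0$, then $\arg(1+w)\le0$. Otherwise $w$ lies in the open first quadrant, and
$$\arg(1+w)\le\operatorname{Im}w=u_1\sin\delta-u_2(1-\cos\delta)<u_1\delta .$$
In both cases, (16) gives $\operatorname{Im}\ell>\operatorname{Im}s_j$ on the left edge.

Near the corner, (17) gives $\ell(\sigma)-s_j=c\,(\sigma-2\pi\mathrm ij)^2(1+o(1))$, where $c=\frac a2\varphi'(2\pi\mathrm ij)\,\omega'(2\pi\mathrm ij)$. By (P1), $\arg c\in(-\pi,0)$. For small $t>0$, the equation $\ell(\sigma)=s_j+t$ therefore has a solution
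$$\sigma(t)=2\pi\mathrm ij+\sqrt{t/c}\,(1+o(1))\in C_j .$$

This solution continues in $C_j$ for all $t>0$. Indeed, $\ell'\ne0$ in $C_j$, the estimates above keep the solution away from the boundary, and $\ell(\sigma)\sim a\sigma$ prevents escape in finite time. Moreover, $\sigma(t)=t/a+o(t)$ as $t\to\infty$.

For large $\sigma$ with $|\arg\sigma|<\pi/8$, we have $\ell(\sigma)=\Lambda_{\bar F}(\varphi(\sigma))$, since both sides are holomorphic and agree on the real axis. Thus $\varphi(\sigma(t))=Q(s_j+t)$ for large $t$. By (16) and $\ell'\ne0$, the curve $\varphi(\sigma(t))$ solves (11), so the equality holds for all $t>0$. As $t\downarrow0$, the curve tends to the zero $z_j$ of $f$. ∎

### E. Location of the Tips

By symmetry, $\overline{s_j}$ is a tip that lands at $z_{-j}$. The tip $0$ lands at $0$. By Lemma 5, these tips account for all zeros of $f$, so there are no others by Lemma 3. Hence $Q$ is holomorphic outside the horizontal half-lines that run leftward from $0$, $s_j$ and $\overline{s_j}$, $j\ge1$.

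The complement of $\Pi$ contains $0$ and is closed under conjugation and leftward translation. It remains to show that $s_j\notin\Pi$.

Along (15) in $\mathbb H$, we have $d\sqrt{\sigma_t}/dt=\psi(\sigma_t)/(2\sqrt{\sigma_t})$. By (12) and (13), this has nonnegative imaginary part. Therefore
$$|\sigma_t|-\operatorname{Re}\sigma_t=2\bigl(\operatorname{Im}\sqrt{\sigma_t}\bigr)^2$$
is nondecreasing in $t$.

Start from $\sigma_0=2\pi\mathrm ij$ and write $s_j=x+\mathrm iy$. Here $y>0$, because $\operatorname{Im}\sigma_t$ increases. At $t=\log b$ we obtain
$$\sqrt{x^2+(2\pi j+y)^2}\ge2\pi j+x .$$
If $x\le0$, then $s_j\notin\Pi$. If $x>0$, squaring gives
$$x\le y+\frac{y^2}{4\pi j}\le y+\frac{y^2}{4\pi},$$
and again $s_j\notin\Pi$. The sign of $\operatorname{Im}Q$ is given by Lemma 3. This proves Proposition 1 and Theorem 3. ∎

## References

[1] K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, and K. Ramchandran, "Speeding up distributed machine learning using codes," arXiv:1512.02673.

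[2] A. Reisizadeh and R. Pedarsani, "Latency analysis of coded computation schemes over wireless networks," arXiv:1707.00040.

[3] H. Park, K. Lee, J. Sohn, C. Suh, and J. Moon, "Hierarchical coding for distributed computing," arXiv:1801.04686.

[4] M. V. Jamali, M. Soleymani, and H. Mahdavifar, "Coded distributed computing: Performance limits and code designs," arXiv:1906.10105.

[5] D.-J. Han, J. Sohn, and J. Moon, "Coded distributed computing over packet erasure channels," arXiv:1901.03610.

[6] D.-J. Han, J. Sohn, and J. Moon, "Coded wireless distributed computing with packet losses and retransmissions," *IEEE Trans. Wireless Commun.*, 2021.

[7] W. R. van Zwet, *Convex Transformations of Random Variables*. Mathematisch Centrum, 1964.

[8] I. Arab, T. Lando, and P. E. Oliveira, "Inequalities and bounds for expected order statistics from transform-ordered families," arXiv:2403.03802.

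[9] F. N. David and N. L. Johnson, "Statistical treatment of censored data, Part I: Fundamental formulae," *Biometrika*, vol. 41, pp. 228–240, 1954.

[10] A. Childs and N. Balakrishnan, "Series approximations for moments of order statistics using MAPLE," *Comput. Statist. Data Anal.*, vol. 38, pp. 331–347, 2002.

[11] H. L. Pedersen, "Inverses of gamma functions," arXiv:1309.2167.

[12] A. Eremenko and P. Yuditskii, "Comb functions," arXiv:1109.1464.

[13] W. Schadner, "A general technique for explicit quantile representations," arXiv:2611.06459.

[14] W. Rogosinski, "Über positive harmonische Entwicklungen und typisch-reelle Potenzreihen," *Math. Z.*, vol. 35, pp. 93–121, 1932.

[15] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter, 2012.
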